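\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\hVar}{\widehat{\Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ch}{\mathcal{C}}

\begin{document}
\title{Sample Complexity of Learning a Linearized Distribution Grid from Voltage Magnitudes, with and without a Missing Leaf}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deka, Backhaus and Chertkov showed that the operational tree of a distribution grid can be recovered from nodal voltage magnitudes alone, as a minimum spanning tree. This paper determines how many samples any method needs for that task. We use the linearized power flow model with independent zero-mean Gaussian injections, and with variances and impedances bounded above and below. Consider grids with $N$ nodes, a fixed degree bound of at least four, and reactance-to-resistance ratios that differ by at most $\delta$. At fixed confidence, the worst-case number of samples is $\Theta(\delta^2N+\log N)$. The linear term is needed even to choose between two fully known grids built from two types of line, and it disappears if phase angles are also measured. The matching algorithm runs in polynomial time and knows only bounds on the parameters. If a single leaf is unmetered, and impedances and injection covariances are known, the number becomes $\Theta(\delta^4N^2+\log N)$. With every node metered and no restriction on degrees or ratios, the optimum is $\Theta(N)$, while the spanning tree algorithm needs $\Theta(N\log N)$. Its worst case can therefore be improved by exactly a logarithmic factor.
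\end{abstract}

\section{Introduction}
\label{sec:intro}

A distribution grid is built with loops and operated as a tree. The tree changes when switches are opened or closed, and the state of the switches is often not reported. The operator must then infer it from nodal measurements. Voltage magnitudes are the most attractive input, since ordinary meters record them, whereas phase angles require synchronized devices. Because the tree can change, a method is useful only if it succeeds with the samples collected between two reconfigurations.

Deka, Backhaus and Chertkov \cite{source} proved that magnitudes suffice in principle. If each permissible line is weighted by the variance of the voltage difference across it, the operational tree is the minimum weight spanning tree. They extended the method to grids with well separated unmetered nodes, given line impedances and injection covariances. These results concern exact variances. In their simulations with $29$ metered load nodes, fewer than $50$ samples were enough.

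This paper asks how far the number of samples can be reduced on large grids. Sparse graphs can often be learned from $O(\log N)$ samples, and one might expect the same here. We show that, in the Gaussian linearized model, \emph{two types of line with different reactance-to-resistance ratios can force every method based on magnitudes to use $\Omega(N)$ samples, and one unmetered leaf raises this to $\Omega(N^2)$.} We also give algorithms that attain both bounds.

\subsection{Prior Work}

The tutorial \cite{tutorial} surveys topology learning in distribution grids. The closest finite-sample result is \cite[Theorem 3]{joint}. For zero-mean Gaussian injections and bounded parameters, it shows that the spanning tree algorithm has error probability at most $\eta$ with $O(d^4N^2\log(N/\eta))$ samples, where $d$ is the depth of the tree. In \cite{park}, $O(N\log(N/\eta))$ samples of both voltages and injections at the leaves are shown to suffice at constant depth. Measurement requirements when injections are observed together with voltages are also studied in \cite{li,talkington,rin}.

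Other methods use sparsity of an inverse covariance matrix. Such sparsity holds for magnitudes when all lines have the same ratio \cite{bolognani}, and for magnitudes and phases taken jointly \cite{bulk}. For networks with one scalar conservation law, \cite{rayas} obtains a bound logarithmic in $N$. It assumes a known injection covariance and an incoherence condition, and its constants depend on norms of the model. For sparse Gaussian graphical models, the lower bounds of \cite{wang} are attained in \cite{misra} with no assumption on conditioning. A logarithmic rate at a uniform ratio, or with phases, is thus in line with earlier work. We know of no earlier polynomial lower bound for learning from magnitudes, and of no earlier rate in terms of the spread of the ratios.

We use several known ideas. The monotonicity of voltage variances along paths (Lemma \ref{lem:phi}) is from \cite{source,joint}. Assembling a grid from the leaves upward goes back to \cite{part2}. Estimating conditional variances by small regressions, in order to avoid dependence on conditioning, follows \cite{misra}. The reductions from estimation to testing are standard \cite{tsybakov}.

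\subsection{Contribution of This Work}

All results are for the model of Section \ref{sec:model}: linearized flows, independent zero-mean Gaussian injections, and parameters between $1/K$ and $K$. Let $m^*$ be the least number of magnitude samples with which some method has error probability at most $\eta$ on every grid with $N$ load nodes, degrees at most $\Delta$, and ratio spread at most $\delta$. For $k=1,2$ write
\begin{equation}
M_k=(\delta^2N)^k\log(1/\eta)+\log(N/\eta). \label{eq:Mk}
\end{equation}
For $N\ge8$, $\eta\le1/8$ and $\Delta\ge3$ we prove
\begin{equation}
M_1/C\;\le\; m^*\;\le\; C(M_1+\Delta), \label{eq:main1}
\end{equation}
where $C$ depends only on $K$. Next suppose that one node, known to be a leaf, is unmetered, and that impedances and injection covariances are given as in \cite{source}. For $\Delta\ge4$ the corresponding number satisfies
\begin{equation}
M_2/C\;\le\; m^*_{\rm leaf}\;\le\; C(M_2+\Delta). \label{eq:main2}
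\end{equation}
The two sides match whenever $\Delta=O(M_k)$. This covers bounded degree with any $\delta$, and any degree with $\delta$ bounded away from zero.

With phase angles, $O(\Delta+\log(N/\eta))$ samples suffice for every $\delta$ when all nodes are metered. At bounded degree and fixed $\delta>0$, omitting phases therefore increases the number of samples exponentially. We also show that the worst case of the spanning tree algorithm, at fixed confidence, is $\Theta(N\log N)$. This improves the bound of \cite{joint} by a factor $d^4N$.

Section \ref{sec:model} sets out the model, and Section \ref{sec:properties} proves the properties of voltage magnitudes that we need. Sections \ref{sec:full} and \ref{sec:missing} prove Eqs.~(\ref{eq:main1}) and (\ref{eq:main2}). Section \ref{sec:mst} analyzes the spanning tree algorithm. Section \ref{sec:conclusions} discusses the scope of the results.

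\section{Distribution Grid: Structure, Flows and Samples}
\label{sec:model}

\textbf{Radial Structure}: The operational grid is a tree $\T$ on $\{0\}\cup\V$, with $|\V|=N$. The root $0$ is the substation and has degree one. A node $a\in\V$ has parent $\pi(a)$, set of children $\Ch_a$, and set of descendants $D_a$, which includes $a$. Put $s_a=|D_a|$. The \emph{branches} of a node $c$ are the sets $D_b$ with $b\in\Ch_c$. The line from $a$ to its parent has impedance $z_a=(r_a,x_a)$ and ratio $t_a=x_a/r_a$. The \emph{spread} of the grid is $\max_at_a-\min_at_a$.

\textbf{Power Flow Model}: Let $f_a=(p_a,q_a)$ be the active and reactive injection at $a$, and let $(P_a,Q_a)=\sum_{d\in D_a}f_d$. Let $\eps_a$ be the voltage magnitude deviation, with $\eps_0=0$. On a tree, the linear coupled model of \cite{source} gives the \emph{drop} on the line above $a$ as
\begin{equation}
E_a:=\eps_a-\eps_{\pi(a)}=r_aP_a+x_aQ_a=\sum_{d\in D_a}z_a\cdot f_d. \label{eq:pf}
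\end{equation}
The corresponding drop in phase angle is $x_aP_a-r_aQ_a$.

\textbf{Assumption 1:} The vectors $f_a$ are independent zero-mean Gaussians, with covariance matrices $\Sigma_a$ and $\Cov(p_a,q_a)\ge0$. For a fixed $K\ge2$, all of $r_a$, $x_a$, $\Var p_a$ and $\Var q_a$ lie in $[1/K,K]$. The observer receives $m$ independent samples of $\eps$.

This assumption holds throughout. The spread is always less than $K^2$, so we take $0\le\delta\le K^2$. We also take $0<\eta\le1/8$. With $\kappa=4K^3$, all nodes $a,b,d$ satisfy
\begin{equation}
1/\kappa\le z_a^{T}\Sigma_dz_b\le\kappa. \label{eq:kappa}
\end{equation}
The letter $C$ denotes constants that depend only on $K$. Unknown means cost one more sample, because an orthogonal transformation turns $m$ samples into $m-1$ independent zero-mean samples.

\textbf{Statistical Tools}: Write $\hVar X$ for the average of $X^2$ over $n$ samples. We use three standard facts.

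First, fix a $k$-dimensional space of zero-mean jointly Gaussian variables and $t>0$. With probability at least $1-2e^{-t^2/2}$, every nonzero $X$ in the space satisfies \cite[Theorem II.13]{ds}
\begin{equation}
\Big|\sqrt{\hVar X/\Var X}-1\Big|\le(\sqrt k+t)/\sqrt n. \label{eq:ds}
\end{equation}
Second, for a single such $X$ and $0<x<1$ \cite[Ch.~2]{wainwright},
\begin{equation}
\mathbb P\big(|\hVar X/\Var X-1|\ge x\big)\le2e^{-nx^2/8}. \label{eq:chi}
\end{equation}
Third, for two laws $\mathbb P,\mathbb P'$ and an event $A$, the Bretagnolle--Huber and data processing inequalities give \cite[Ch.~2]{tsybakov}
\begin{align}
\mathbb P(A^c)+\mathbb P'(A)&\ge\tfrac12e^{-\KL(\mathbb P\|\mathbb P')},\label{eq:bh}\\
\KL(\mathbb P\|\mathbb P')&\ge\mathbb P(A)\log\big(1/\mathbb P'(A)\big)-\log2.\label{eq:dp}
\end{align}

\section{Properties of Voltage Drops in Radial Grids}
\label{sec:properties}

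Let $\phi_{ab}=\Var(\eps_a-\eps_b)$. Note that $\sqrt{\phi}$ satisfies the triangle inequality. The first lemma restates facts from \cite{source,joint}.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item For $a\in\V$, we have $s_a/\kappa\le\phi_{a\pi(a)}\le\kappa s_a$.
\item Write $\eps_a-\eps_b$ as the sum of signed drops along the path from $a$ to $b$. Any two terms have nonnegative covariance. Hence $\phi_{ab}\ge\phi_{ac}+\phi_{cb}$ for every $c$ on the path.
\item If $a,b\in D_c$ do not lie in a common branch of $c$, then $\phi_{ab}=\phi_{ac}+\phi_{cb}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:pf}), $\Cov(E_a,E_b)=\sum_{d\in D_a\cap D_b}z_a^T\Sigma_dz_b$. Statement 1 follows from Eq.~(\ref{eq:kappa}). On a path, two drops on the same side of the highest node have the same sign and positive covariance. Two drops on opposite sides involve disjoint sets of injections and are independent. This gives Statements 2 and 3.
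\end{proof}

The next lemma bounds the probability that two sample variances come out in the wrong order.

\begin{lemma}\label{lem:compare}
Let $X,Y$ be zero-mean and jointly Gaussian, with positive variances and $\Cov(X,Y)\ge0$. With $n$ samples,
\[
\mathbb P\big(\hVar(X+Y)\le\hVar X\big)\le\Big(1+\frac{\Var Y}{4\Var X}\Big)^{-n/2}.
\]
\end{lemma}
\begin{proof}
The event says that the sample vectors of $Y$ and $2X+Y$ have nonpositive inner product. The correlation $\varrho$ of these two variables is positive, and
\[
1-\varrho^2=\frac{4\Var(X\mid Y)}{\Var(2X+Y)}\le\frac{4\Var X}{4\Var X+\Var Y}.
\]
If $\varrho=1$, the event has probability zero. Otherwise, condition on the standardized sample vector $y$ of $Y$. The Gaussian tail bound gives probability at most $\exp(-\varrho^2|y|^2/(2-2\varrho^2))$. The expectation of this quantity is $(1-\varrho^2)^{n/2}$.
\end{proof}

We now measure how well a drop can be predicted from a few drops below it. For $a\in D_b$, let $\Z_{ba}$ be the linear span of the $E_d$ with $d\in(\Ch_b\cup\Ch_a\cup\{a\})\setminus\{b\}$. Its dimension is less than $2\Delta$. Define
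\begin{equation}
\rho_b=\min_{a\in D_b}\;\min_{Z\in\Z_{ba}}\Var(E_b-Z). \label{eq:rho}
\end{equation}
No such $Z$ involves $f_b$, so $\rho_b\ge1/\kappa$. The following lemma shows that $\rho_b$ can be of order $\delta^2N$ at only a few nodes, unless $\delta^2N$ is itself bounded. This keeps a factor $\log N$ out of the leading term of our upper bounds.

\begin{lemma}\label{lem:rho}
Suppose the spread is at most $\delta$.
\begin{enumerate}
\item There is $C_0=C_0(K)$ such that every node has $\rho_b\le C_0\max(1,\delta^2N)$, and for each integer $j\ge1$, all but at most $4j^3$ nodes have $\rho_b\le C_0\max(1,\delta^2N/j)$.
\item Let $k\in\{1,2\}$ and $\beta>0$. If $n\ge C_1M_k$ for a suitable $C_1=C_1(K,\beta)$, then
$\sum_{b\in\V}\exp(-\beta n/\rho_b^k)\le\eta/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Write $\|\cdot\|$ for standard deviation. Flow conservation at $b$ gives
\begin{align*}
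J_b&:=\frac{E_b}{r_b}-\sum_{d\in\Ch_b}\frac{E_d}{r_d}=p_b+t_bq_b+W_b,\\
W_b&:=\sum_{d\in\Ch_b}(t_b-t_d)Q_d.
\end{align*}
Both $r_bJ_b$ and $r_b(J_b-J_a)$, for $a\in D_b\setminus\{b\}$, have the form $E_b-Z$ allowed in Eq.~(\ref{eq:rho}). Therefore
\begin{equation}
\sqrt{\rho_b}\le C+K\|W_b\|,\quad \sqrt{\rho_b}\le C+K\|W_b-W_a\|. \label{eq:rhoW}
\end{equation}
Independence gives $\|W_b\|^2\le K\delta^2s_b$, which proves the bound for every node.

Fix $j$ and put $h=N/j$. Leaves and nodes with $s_b<2h$ satisfy the second bound by the same estimate. For each non-leaf $b$, fix a child $b'$ with the most descendants. Call $b$ \emph{wide} if $s_b-s_{b'}\ge h$.

A set $D_a$ with $s_a<h$ has no wide node. If $s_a\ge h$, it has at most $2s_a/h-1$. To see this by induction, let $l$ be the number of children of $a$ with at least $h$ descendants. If $l=0$, the count is at most $1$. If $l\ge2$, it is at most $1+2s_a/h-l$. If $l=1$, it is at most $2s_{a'}/h-1$, plus one if $s_a\ge s_{a'}+h$. In each case the claim holds. So there are at most $2j$ wide nodes.

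It remains to treat non-leaves $b$ that are not wide and have $s_b\ge2h$. These have $s_{b'}>h$. Call a node \emph{minimal} if it has at least $h$ descendants and none of its children does. Minimal nodes have disjoint descendant sets, so there are at most $j$ of them. Give $b$ a \emph{type} consisting of
\begin{itemize}
\item a minimal node in $D_{b'}$;
\item the integer $\lfloor s_{b'}/h\rfloor\in\{1,\dots,j\}$;
\item an interval containing $\omega_b=t_b-t_{b'}$, taken from a fixed cover of $[-\delta,\delta]$ by $2j$ intervals of length $\delta/j$.
\end{itemize}
There are at most $2j^3$ types. Nodes of one type are ancestors of the same minimal node, so they lie on one path to the root. Let $a$ be the lowest of them and $b$ any other. Then $D_{a'}\subset D_{b'}$ and $s_{b'}-s_{a'}<h$. In the identity
\begin{align*}
W_b-W_a={}&(W_b-\omega_bQ_{b'})-(W_a-\omega_aQ_{a'})\\
&+\omega_b(Q_{b'}-Q_{a'})+(\omega_b-\omega_a)Q_{a'},
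\end{align*}
each of the first three terms involves fewer than $h$ reactive injections, with coefficients at most $\delta$ in absolute value. The last term has standard deviation at most $(\delta/j)\sqrt{KN}$. Hence $\|W_b-W_a\|\le4\delta\sqrt{Kh}$, and Eq.~(\ref{eq:rhoW}) gives the bound for $b$. The only exceptions are the wide nodes and one node of each type, at most $4j^3$ in all.

2) Nodes with $\rho_b\le C_0$ contribute at most $N\exp(-\beta n/C_0^k)$. Every other node has $C_0\delta^2N/(j+1)<\rho_b\le C_0\delta^2N/j$ for some $j\ge1$. By Statement 1, at most $4(j+1)^3$ of them share a given $j$. They contribute at most $\sum_{j\ge1}4(j+1)^3\eta^{\,j\beta C_1/C_0^k}$. Both contributions are at most $\eta/32$ when $C_1$ is large.
\end{proof}

\section{Sample Complexity with Full Observation}
\label{sec:full}

\subsection{Lower Bounds}

The flow on a line has two components, and the magnitude drop reveals one combination of them. In a lateral built from one type of line, every drop reveals the same combination. The other component stays unobserved, and its variance grows with the size of the lateral. When it reaches a line of another type, it acts as noise. Two laterals of different types can thus mask two consecutive lines.

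\textbf{Construction:} Let $N\ge8$ and $0<\delta\le1$. Use the impedances $y_1=(1,1)$ and $y_2=(1,1+\delta)$. Give every node the injection covariance
\[
\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
\]
Take three nodes $v,w,c$, and divide the other load nodes into sets $L_1,L_2$ with at least $N/4$ nodes each. Arrange each $L_i$ as a branch of $c$, in any shape with degrees at most three. All lines inside $L_i$, and the line joining it to $c$, have impedance $y_i$.

There are five more permissible lines. Lines $(0v)$, $(0w)$ and $(vw)$ have impedance $y_1$. Lines $(vc)$ and $(wc)$ have impedance $y_2$. Three operational trees are obtained by closing
\begin{align*}
\T_1&:\ (0v),\ (vc),\ (vw);\\
\T_2&:\ (0w),\ (wc),\ (vw);\\
\T_3&:\ (0v),\ (vc),\ (wc).
\end{align*}
All three satisfy Assumption 1 and have spread $\delta$. Trees $\T_1$ and $\T_2$ have maximum degree three. Tree $\T_3$ has maximum degree four and is used in Section \ref{sec:missing}.

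\begin{theorem}\label{thm:lower}
Suppose an observer knows the whole construction, receives $m$ samples of all voltage magnitudes, and decides between $\T_1$ and $\T_2$ with error probability at most $\eta$ under each. Then
\[
m\ge\frac{\delta^2N}{600}\log\frac1{4\eta}.
\]
\end{theorem}
\begin{proof}
Let $O$ be the vector of drops $E_d$ with $d\in L_1\cup L_2$. It determines, and is determined by, the variables $y_i\cdot f_d$ with $d\in L_i$, $i=1,2$. Its law is the same in all three trees. For $d\in L_i$ write
\[
y_{3-i}\cdot f_d=\beta_i\,y_i\cdot f_d+e_d,
\]
where $e_d$ is independent of $y_i\cdot f_d$. The covariance matrix of $(y_1\cdot f_d,\,y_2\cdot f_d)$ has determinant $3\delta^2/4$. Its first diagonal entry is $3$ and its second is at most $7$. Hence $\Var e_d\ge\delta^2/10$. The sums $\xi_i=\sum_{d\in L_i}e_d$ are independent of each other and of $O$, and
\[
\Var\xi_i\ge\sigma^2:=\delta^2N/40.
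\]
Let $F$ be the total injection in $L_1\cup L_2$. Then $(y_1\cdot F,\,y_2\cdot F)=\mu(O)+(\xi_2,\xi_1)$ for a fixed linear map $\mu$. Define
\begin{equation}
A=\big(\xi_2+y_1\cdot(f_c+f_v),\ \xi_1+y_2\cdot f_c\big). \label{eq:A}
\end{equation}
The vectors $A$, $O$ and $f_w$ are independent, and the covariance $\Gamma$ of $A$ satisfies $\Gamma\succeq\sigma^2I$.

Put $Y=\eps_w-\eps_v$, $\bar\eps=(\eps_v+\eps_w)/2$ and $R=(\bar\eps,\ \eps_c-\bar\eps)-\mu(O)$. The map $\eps\mapsto(O,Y,R)$ is a linear bijection that is the same for both trees. Under $\T_1$, Eq.~(\ref{eq:pf}) gives $Y=y_1\cdot f_w$ and
\[
(\eps_v,\ \eps_c-\eps_v)=\mu(O)+A+(Y,0).
\]
Thus $R=A+\frac12Y(3,-1)$.

Tree $\T_2$ is $\T_1$ with $v$ and $w$ exchanged. The exchange fixes $O$ and $R$ and changes the sign of $Y$. So $(O,Y)$ has the same law under both trees. Given $(O,Y)$, the vector $R$ is Gaussian with covariance $\Gamma$ and mean $\pm\frac12Y(3,-1)$, the sign depending on the tree. The divergence between the laws of one sample is therefore
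\[
\tfrac12\,\mathbb E[Y^2]\;(3,-1)\,\Gamma^{-1}(3,-1)^T\le\frac{15}{\sigma^2}=\frac{600}{\delta^2N}.
\]
Eq.~(\ref{eq:bh}) now gives $2\eta\ge\frac12\exp(-600m/(\delta^2N))$.
\end{proof}

The logarithmic term comes from a simpler grid, which we call the \emph{comb}. Let $k=\lfloor N/2\rfloor$. Take a path $0,v_1,\dots,v_k$ and attach a leaf $w_i$ to each $v_i$. If $N$ is odd, attach one more leaf to $v_k$. Every pair of nodes is a permissible line of impedance $y_1$, and every injection has covariance $\Sigma$. The spread is zero and degrees are at most three.

\begin{theorem}\label{thm:log}
Let $N\ge8$. A method with error probability at most $\eta$ on every labeling of the comb needs $m\ge\frac1{30}\log(N/\eta)$.
\end{theorem}
\begin{proof}
On the comb, $H\eps=g$. Here $H$ is the unit-weight Laplacian with the root removed, and the $g_a=p_a+q_a$ are independent with variance $3$. Let $\mathbb P_0$ be the law of $\eps$. For $2\le i\le k-1$, let $\mathbb P_i$ be the law after the labels $v_i$ and $w_i$ are exchanged.

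The exchange maps $\eps$ to $\eps'=\eps+g_{w_i}(\mathbf 1_{v_i}-\mathbf 1_{w_i})$. So $H\eps'=g+g_{w_i}h$, where $h$ equals $4$ at $v_i$, $-2$ at $w_i$, $-1$ at $v_{i\pm1}$, and zero elsewhere. A permutation preserves volume, so
\[
\KL(\mathbb P_i\|\mathbb P_0)=\frac{\mathbb E|H\eps'|^2-\mathbb E|H\eps|^2}{6}=\frac{2h_{w_i}+|h|^2}{2}=9.
\]
For some $i$, the method outputs the $i$th exchanged comb with probability at most $\eta/(k-2)$ under $\mathbb P_0$. Put $\ell=\log((k-2)/\eta)$, so that $\ell\ge\log16$. Eq.~(\ref{eq:dp}) gives $9m\ge\frac78\ell-\log2\ge\frac58\ell$. Finally, $N\le5(k-2)$ gives $\log(N/\eta)\le2\ell$.
\end{proof}

Apply Theorem \ref{thm:lower} with $\min(\delta,1)\ge\delta/K^2$ in place of $\delta$, and note that $\log(1/(4\eta))\ge\frac13\log(1/\eta)$. Together with Theorem \ref{thm:log}, this proves the lower bound in Eq.~(\ref{eq:main1}).

\subsection{A Matching Algorithm}

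\begin{theorem}\label{thm:upper}
On any grid with degrees at most $\Delta$ and spread at most $\delta$, Algorithm 1 returns $\T$ with probability at least $1-\eta$ if $m\ge C(M_1+\Delta)$. Its only inputs are the magnitude samples and $K$.
\end{theorem}

\textbf{Algorithm 1:} The algorithm is recursive. It receives a set $D=D_c$ without being told which node is $c$. It first isolates one large branch of $c$ and learns that branch. From the drops in the branch it predicts the voltage at $c$, and it selects the node that agrees best with the prediction. It then separates and learns the other branches.

Split the samples into two blocks of size $n=\lfloor m/2\rfloor$, with sample variances $\hVar_1$ and $\hVar_2$. Put
\begin{gather*}
\gamma=1/(4\kappa^2),\qquad\zeta=10^{-5}\kappa^{-8},\\
\psi_{ab}=(1+\zeta/2)\,\hVar_1(\eps_a-\eps_b).
\end{gather*}
For $u\in D$ and $\tau\in\{\zeta,\gamma\}$, let $G_\tau(D,u)$ be the graph on $D\setminus\{u\}$ in which distinct nodes $a,a'$ are \emph{joined} when
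\[
(1+\tau)\,\psi_{aa'}<\max(\psi_{ua},\psi_{ua'}).
\]
Call $a\in D$ \emph{admissible} if every $g\in D\setminus\{a\}$ satisfies
\begin{equation}
\big|\{d\in D:(1+\zeta)\psi_{gd}<\psi_{ad}\}\big|\le\kappa\,\psi_{ag}. \label{eq:adm}
\end{equation}

\begin{algorithm}
\caption{Topology Learning by Voltage Prediction}
\textbf{Input:} Samples of $\eps$ at all nodes, and $K$.\\
\textbf{Output:} The tree \textsc{Learn}$(\V,0)$, with its top node joined to $0$.\\
\textbf{Procedure} \textsc{Learn}$(D,o)$:
\begin{algorithmic}[1]
\State If $|D|=1$, return the one-node tree.
\State $U\gets\{u\in D:\psi_{ou}\le(1+\zeta)\min_{a\in D}\psi_{oa}\}$. Pick $u\in U$ for which the largest component of $G_\zeta(D,u)$ has the fewest nodes.\label{s:u}
\State Pick a component $B$ of $G_\gamma(D,u)$ that maximizes $\min_{a\in B}\psi_{ua}$.\label{s:B}
\State Call \textsc{Learn}$(B,u)$. Let $b$ be the top node of the returned tree, and form the spaces $\Z_{ba}$ from that tree.
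\State Minimize $\hVar_1(\eps_b-\eps_g-Z)$ over $g\in D\setminus B$, $a\in B$ and $Z\in\Z_{ba}$. Keep the minimizing $Z$.\label{s:Z}
\State $S\gets$ the admissible nodes in $D\setminus B$. Stop if $S=\emptyset$.
\State Pick $\hat c\in S$ that minimizes $\hVar_2(\eps_b-\eps_{\hat c}-Z)$.\label{s:c}
\State Call \textsc{Learn}$(B',\hat c)$ for each component $B'$ of $G_\gamma(D\setminus B,\hat c)$.\label{s:rest}
\State Return the tree with top node $\hat c$ whose branches are the trees returned by the calls above.
\end{algorithmic}
\end{algorithm}

Call the first block \emph{good} if both of the following hold.
\begin{itemize}
\item[(i)] $\phi_{ab}\le\psi_{ab}\le(1+\zeta)\phi_{ab}$ for all pairs of nodes.
\item[(ii)] $\frac12\Var X\le\hVar_1X\le\frac32\Var X$ for every $X$ in the span of $\Z_{ba}$ and $\eps_b-\eps_g$, for all $b,g\in\V$ and $a\in D_b$.
\end{itemize}
These conditions involve $O(N^3)$ fixed spaces of dimension at most $2\Delta$. By Eq.~(\ref{eq:ds}), the block is good with probability at least $1-\eta/2$ once $n\ge C(\Delta+\log(N/\eta))$.

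In the next three lemmas the first block is good, $D=D_c$, and $|D|\ge2$. We use Lemma \ref{lem:phi} throughout. In particular, a node $a$ in a branch $D_b$ of $c$ has $\phi_{ca}\ge s_b/\kappa$. Write $\Phi=\max(\phi_{ua},\phi_{ua'})$. Condition (i) gives, in $G_\tau(D,u)$,
\begin{align}
\Phi\ge(1+4\tau)\phi_{aa'}&\ \Rightarrow\ a,a'\text{ joined},\label{eq:join}\\
(1+\zeta)\Phi\le(1+\tau)\phi_{aa'}&\ \Rightarrow\ a,a'\text{ not joined}.\label{eq:nojoin}
\end{align}

\begin{lemma}\label{lem:split}
For $\tau\in\{\zeta,\gamma\}$ and $u\in D$, each branch of $c$ that does not contain $u$ is connected in $G_\tau(D,u)$. The components of $G_\tau(D,c)$ are exactly the branches of $c$.
\end{lemma}
\begin{proof}
Let $D_b$ be such a branch and let $a\in D_b\setminus\{b\}$. The path from $u$ to $a$ contains the lines above $b$ and above $a$. Since $\phi_{a\pi(a)}\le\kappa s_b$,
\[
\phi_{ua}\ge\phi_{a\pi(a)}+s_b/\kappa\ge(1+4\gamma)\phi_{a\pi(a)}.
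\]
So $a$ is joined to $\pi(a)$ by Eq.~(\ref{eq:join}). If $u=c$ and $a,a'$ lie in different branches, then $\phi_{aa'}\ge\Phi$, and Eq.~(\ref{eq:nojoin}) applies.
\end{proof}

Call the input $(D_c,o)$ \emph{valid} if $o\notin D_c$ and $\phi_{oc}\le2\kappa s_c$. The input $(D_c,\pi(c))$ is always valid. In particular, $(\V,0)$ is valid.

\begin{lemma}\label{lem:branch}
On a valid input, the set $B$ chosen in Step \ref{s:B} is a branch of $c$, and $(B,u)$ is valid.
\end{lemma}
\begin{proof}
Let $s$ be the size of the largest branch of $c$. We first show that the node chosen in Step \ref{s:u} satisfies
\begin{equation}
\phi_{uc}\le12\zeta\kappa s. \label{eq:close}
\end{equation}
Every $a\in D$ has $\phi_{oa}\ge\phi_{oc}+\phi_{ca}$, so $c\in U$. Also $\phi_{ou}\le(1+\zeta)^2\phi_{oc}$, so $\phi_{uc}\le3\zeta\phi_{oc}\le6\zeta\kappa s_c$. This proves Eq.~(\ref{eq:close}) when $s\ge s_c/2$.

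Suppose that $s<s_c/2$ and that Eq.~(\ref{eq:close}) fails. Let $B_0$ be the branch containing $u$. Every $a\in D\setminus B_0$ other than $c$ has
\[
\phi_{ua}\ge\phi_{uc}+\phi_{a\pi(a)}\ge(1+12\zeta)\phi_{a\pi(a)}.
\]
By Eq.~(\ref{eq:join}), the set $D\setminus B_0$ is connected in $G_\zeta(D,u)$. It has more than $s$ nodes. By Lemma \ref{lem:split}, the largest component of $G_\zeta(D,c)$ has $s$ nodes. This contradicts the choice of $u$.

Put $\lambda=s/(8\kappa^2)$, and call a branch \emph{heavy} if it has at least $\lambda$ nodes. Eq.~(\ref{eq:close}) and the value of $\zeta$ give
\begin{equation}
\phi_{uc}\le96\zeta\kappa^3\lambda\le(\gamma/8)^2\lambda/\kappa. \label{eq:close2}
\end{equation}
So $u$ lies in no heavy branch. Let $a$ lie in a heavy branch, and let $a'\in D\setminus\{u\}$ lie outside that branch. Then $\phi_{aa'}=\phi_{ca}+\phi_{ca'}\ge\lambda/\kappa$. The triangle inequality and Eq.~(\ref{eq:close2}) give $\sqrt\Phi\le(1+\gamma/8)\sqrt{\phi_{aa'}}$. Since $(1+\zeta)(1+\gamma/8)^2\le1+\gamma$, the two nodes are not joined in $G_\gamma(D,u)$. With Lemma \ref{lem:split}, this shows that each heavy branch is a component of $G_\gamma(D,u)$.

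Deleting the heavy branches from $D$ leaves a subtree that contains $u$. Each of its lines has $\phi\le\kappa\lambda$. Any other component of $G_\gamma(D,u)$ lies in this subtree and omits $u$. So some line $(aa')$ of the subtree has $a$ in the component and $a'$ outside it. Either $a'=u$, or $a$ and $a'$ are not joined. In both cases
\[
\psi_{ua}\le(1+\gamma)\psi_{aa'}\le4\kappa\lambda=s/(2\kappa).
\]
Every node $a$ of the largest branch has $\psi_{ua}\ge s/\kappa$. Step \ref{s:B} therefore selects a heavy branch $D_b$. Finally, $\phi_{ub}=\phi_{uc}+\phi_{cb}\le\lambda+\kappa s_b\le2\kappa s_b$.
\end{proof}

A node of high degree can have many nodes close to it in $\phi$. The admissibility test removes all but a few of them from the comparison in Step \ref{s:c}.

\begin{lemma}\label{lem:sieve}
The node $c$ is admissible. If $a_1,a_2,\dots$ are the other admissible nodes, in nondecreasing order of $\phi_{ca_j}$, then $\phi_{ca_j}\ge j/(3\kappa)$.
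\end{lemma}
\begin{proof}
Take $a=c$ in Eq.~(\ref{eq:adm}). A node $d$ outside the branch containing $g$ has $\phi_{gd}\ge\phi_{cd}$, so it is not counted. That branch has at most $\kappa\phi_{cg}\le\kappa\psi_{cg}$ nodes. Hence $c$ is admissible.

Now let $a\ne c$ be admissible, and take $g=c$. Suppose $d$ is outside the branch containing $a$ and $\phi_{cd}\le\phi_{ca}$. Then $\phi_{ad}=\phi_{ca}+\phi_{cd}>(1+\zeta)^2\phi_{cd}$, so $d$ is counted. There are thus at most $\kappa\psi_{ca}\le2\kappa\phi_{ca}$ such nodes. The branch containing $a$ has at most $\kappa\phi_{ca}$ nodes. In total, at most $3\kappa\phi_{ca}$ nodes $d\in D$ have $\phi_{cd}\le\phi_{ca}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on a good first block. Consider an ideal run, in which Step \ref{s:c} on input $D_c$ always returns $c$. By Lemmas \ref{lem:split}--\ref{lem:sieve} and induction, every input in this run is valid and every call returns the true subtree. The ideal run does not use the second block, so its choices of $b$, $Z$ and $S$ are now fixed. The actual run agrees with it unless, for one of these choices, Step \ref{s:c} selects a node other than $c$.

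Fix one call. For $g\in D\setminus B$,
\[
\eps_b-\eps_g-Z=X+Y_g,\quad X=E_b-Z,\quad Y_g=\eps_c-\eps_g.
\]
With the coefficients of $Z$ fixed, $X$ depends only on injections in $B$, and $Y_g$ only on injections outside $B$. So they are independent. The choice $g=c$ is allowed in Step \ref{s:Z}. By (ii), the minimizing pair therefore has $\Var(X+Y_g)\le3\rho_b$, and hence $\Var X\le3\rho_b$.

Put $\alpha=1/(36\kappa\rho_b)\le1$. By Lemmas \ref{lem:compare} and \ref{lem:sieve}, Step \ref{s:c} errs with probability at most $\sum_{j\ge1}(1+j\alpha)^{-n/2}$. If $n\alpha\ge8$, comparison with an integral bounds this sum by
\[
(1+\alpha)^{-n/2}\Big(1+\frac{1+\alpha}{\alpha(n/2-1)}\Big)\le2e^{-n\alpha/4}.
\]
If $n\alpha<8$, then $8e^{-n\alpha/4}>1$. In either case the error probability is at most $8\exp(-n/(144\kappa\rho_b))$.

Each node serves as $b$ in at most one call. By Statement 2 of Lemma \ref{lem:rho} with $k=1$, these probabilities sum to at most $\eta/2$. Adding the probability that the first block is not good completes the proof.
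\end{proof}

This completes the proof of Eq.~(\ref{eq:main1}). Taking $\delta=K^2$ and $\Delta=N$ shows that, with no restriction on ratios or degrees, $m^*=\Theta(N\log(1/\eta))$.

\textbf{Algorithm Complexity:} There are at most $N$ calls. Given the two sample covariance matrices, each call makes $O(N^3)$ comparisons and solves $O(N^2)$ least squares problems. The running time is polynomial, though larger than that of the spanning tree algorithm.

\textbf{Extension to Phase Angles:} If phases are measured, add to $\Z_{ba}$ the phase drops on the lines from $b$ to its children. The two drops on the line above $d$ determine $(P_d,Q_d)$ linearly. Hence $E_b-z_b\cdot f_b$ lies in the enlarged space, and $\rho_b\le\kappa$ for every $b$. The spaces still have dimension $O(\Delta)$ and involve only injections in $D_b\setminus\{b\}$. The proof of Theorem \ref{thm:upper} then shows that $C(\Delta+\log(N/\eta))$ samples suffice for every spread.

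\section{Sample Complexity with Missing Data}
\label{sec:missing}

We now take the setting of Algorithm 2 in \cite{source}. The observer knows the impedances of all permissible lines and the injection covariances of all nodes. Missing nodes must be more than two hops apart, which is automatic when there is only one.

An unmetered leaf is visible only through the variance it adds to the drops above it. That addition is of order one. In our construction it must be detected against a variance of order $\delta^2N$.

\begin{theorem}\label{thm:lowermiss}
In the construction of Section \ref{sec:full}, let $w$ be unmetered. Suppose an observer knows the construction, receives $m$ samples of all other voltage magnitudes, and decides between $\T_1$ and $\T_3$ with error probability at most $\eta$ under each. Then
\[
m\ge\frac{\delta^4N^2}{72000}\log\frac1{4\eta}.
\]
\end{theorem}
\begin{proof}
The node $w$ is a leaf in both trees. Keep the notation of Theorem \ref{thm:lower}. The observed voltages are in linear bijection with $(O,R')$, where $R'=(\eps_v,\ \eps_c-\eps_v)-\mu(O)$. With $A$ as in Eq.~(\ref{eq:A}),
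\[
R'=\begin{cases}A+(y_1\cdot f_w,\ 0)&\text{under }\T_1,\\ A+(y_1\cdot f_w,\ y_2\cdot f_w)&\text{under }\T_3.\end{cases}
\]
In both cases $R'$ is a zero-mean Gaussian vector independent of $O$. Its covariances satisfy $\Gamma_1,\Gamma_3\succeq\sigma^2I$. The matrix $\Lambda=\Gamma_3-\Gamma_1$ has diagonal entries $0$ and $y_2^T\Sigma y_2\le7$, and off-diagonal entries $y_1^T\Sigma y_2\le9/2$. So $\|\Lambda\|_F^2\le90$. For one sample, the divergences in the two directions sum to
\[
\tfrac12\tr\big(\Gamma_1^{-1}\Lambda\,\Gamma_3^{-1}\Lambda\big)\le\frac{45}{\sigma^4}=\frac{72000}{\delta^4N^2}.
\]
Eq.~(\ref{eq:bh}) completes the proof.
\end{proof}

The proof of Theorem \ref{thm:log} never moves the leaf $w_k$, so it also applies when that leaf is unmetered. With Theorem \ref{thm:lowermiss}, this gives the lower bound in Eq.~(\ref{eq:main2}).

For the upper bound we detect the missing leaf by its added variance, as in \cite{source}. We apply the test to the prediction residuals of Eq.~(\ref{eq:rho}) in place of the drops.

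\begin{theorem}\label{thm:uppermiss}
Let $N\ge2$, and let the grid have degrees at most $\Delta$ and spread at most $\delta$. Suppose that exactly one node $w$ is unmetered and is known to be a leaf. Suppose also that the impedances of permissible lines and all injection covariances are known. If $m\ge C(M_2+\Delta)$, then $\T$ can be recovered in polynomial time with probability at least $1-\eta$.
\end{theorem}
\begin{proof}
Since the root has degree one, $\pi(w)\ne0$. The observed voltages are those of the tree $\T-w$, with $f_w$ added to the injection at $\pi(w)$. That grid satisfies Assumption 1 with $2K$ in place of $K$. Also $M_1\le2M_2$. So Algorithm 1 recovers $\T-w$ with probability at least $1-\eta/2$.

Consider the reference grid $\T-w$ without the added injection. Its parameters are known. For each node $b$, compute $\rho_b$ in this grid and a minimizer $Z_b$ in Eq.~(\ref{eq:rho}). Regard $X_b=E_b-Z_b$ as a fixed linear form in the observed voltages. In the actual grid,
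\begin{align*}
\Var X_b&=\rho_b&&\text{if }\pi(w)\notin D_b,\\
\Var X_b&=\rho_b+z_b^T\Sigma_wz_b\ge\rho_b+1/\kappa&&\text{if }\pi(w)=b.
\end{align*}
The second line holds because the drops that make up $Z_b$ do not involve $f_w$.

Flag $b$ if $\hVar X_b>\rho_b+1/(2\kappa)$, and attach $w$ to the deepest flagged node. This is correct provided that $\pi(w)$ is flagged and that no node $b$ with $\pi(w)\notin D_b$ is flagged. Since $\rho_b\ge1/\kappa$, a mistake of either kind at $b$ requires a relative error of at least $1/(4\kappa\rho_b)$ in $\hVar X_b$. By Eq.~(\ref{eq:chi}), the probability of any mistake is at most
\[
\sum_b2\exp\big(-m/(128\kappa^2\rho_b^2)\big).
\]
By Statement 2 of Lemma \ref{lem:rho} with $k=2$, this is less than $\eta/2$.
\end{proof}

\section{Performance of the Spanning Tree Algorithm}
\label{sec:mst}

We finally compare the optimum with Algorithm 1 of \cite{source}. That algorithm returns the minimum spanning tree for the weights $\hVar(\eps_a-\eps_b)$, subject to the root having degree one.

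\begin{theorem}\label{thm:mst}
Let all nodes be metered.
\begin{enumerate}
\item On every grid, the spanning tree algorithm has error probability at most $\eta$ if $m\ge CN\log(N/\eta)$.
\item On the comb, with $k=\lfloor N/2\rfloor$ sufficiently large, its error probability is at least $1/2$ if $1\le m\le(k\log k)/800$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The tree $\T$ is the unique minimum if each non-adjacent pair $a,b$ has larger weight than every line on the path between them. Let $X$ be the signed drop on such a line, and write $\eps_a-\eps_b=X+Y$. By Lemma \ref{lem:phi}, $\Cov(X,Y)\ge0$, $\Var X\le\kappa N$ and $\Var Y\ge1/\kappa$. By Lemma \ref{lem:compare} and a union bound, the error probability is at most $(N+1)^3(1+1/(4\kappa^2N))^{-m/2}$.

2) Rescale so that each $p_a+q_a$ has variance one. Let $l=\lfloor k/2\rfloor$. For $i\le l$, let $X_i,Y_i\in\mathbb R^m$ be the sample vectors of $E_{v_{i+1}}$ and $E_{w_i}$. Say that $i$ \emph{fails} if $|X_i-Y_i|<|X_i|$. In that case, replacing $(v_iv_{i+1})$ by $(w_iv_{i+1})$ gives a lighter spanning tree with the same root degree, so the algorithm errs.

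Call $i$ \emph{active} if $|X_i|\ge R_0:=\sqrt{mk}/10$. The entries of $X_i$ have variance at least $k$. By the Chernoff bound, $i$ is inactive with probability at most $(0.01\,e^{0.99})^{m/2}\le1/6$. By Markov's inequality, at least $l/2$ indices are active with probability at least $2/3$.

Condition on the injections in $D_{v_{i+1}}$. They determine whether $i$ is active and whether each larger index fails. The vector $Y_i$ remains standard Gaussian. Suppose $i$ is active. Let $G$ be the component of $Y_i$ along $X_i$, and let $Y^\perp$ be the rest of $Y_i$. Put $g_0=2m/R_0=20\sqrt{m/k}$. For $k\ge400$ we have $g_0+1\le R_0$. If $|Y^\perp|^2\le2m$ and $g_0<G<g_0+1$, then
\[
|Y_i|^2\le G^2+2m<2GR_0\le2\,X_i\cdot Y_i,
\]
so $i$ fails. The two conditions are independent, and the first has probability at least $1/2$. Since $g_0^2\le\frac12\log k$, the conditional probability of failure is at least
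\[
\frac{e^{-(g_0+1)^2/2}}{2\sqrt{2\pi}}\ge\frac{e^{-g_0^2-1}}{6}\ge\frac1{18\sqrt k}.
\]
Reveal the indices in the order $l,l-1,\dots,1$. The probability that at least $l/2$ are active and none fails is at most $(1-1/(18\sqrt k))^{l/2}$, which tends to zero. The error probability is thus at least $2/3-o(1)$.
\end{proof}

The comb has spread zero and degrees at most three. So at fixed confidence the spanning tree algorithm has worst case $\Theta(N\log N)$ for every $\delta$ and every $\Delta\ge3$. At bounded degree, this exceeds the optimum by a factor of order $N$ when $\delta=0$, and by a factor of order $\log N$ when $\delta$ is a positive constant.

\section{Conclusions}
\label{sec:conclusions}

Under Assumption 1, the cost of learning a radial grid from voltage magnitudes is governed by $\delta^2N$. Up to constants, this is the largest variance that unobserved flow can add to a drop. At bounded degree and fixed confidence, the optimal number of samples is of order $\delta^2N+\log N$ with all nodes metered, and of order $\delta^4N^2+\log N$ with one unmetered leaf and known parameters. Knowing every impedance and covariance does not remove the polynomial terms. With all nodes metered, measuring phases does.

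These are worst-case statements about scaling. We have not optimized the constants, and those of Algorithm 1 are too large for direct use. We have not shown that the additive term $\Delta$ is necessary. The lower bounds do not cover an observer who can exploit known nonzero mean loads or the nonlinearity of AC power flow. With missing data, the lower bound applies to any class of grids that contains our construction, while the matching upper bound is proved only for one missing leaf. The optimal rate for several missing nodes, or for missing interior nodes, is not determined here.

\end{document}
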